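# DELETING INFLUENTIAL CASES FROM A NULL LOGISTIC REGRESSION: A CRITICAL FRACTION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cases are removed from a logistic regression one at a time, the most influential first, and the model is refitted after each removal. Influence is standardized by the information matrix of the full sample. We take all true coefficients to be zero, and the covariates, apart from a possible intercept, to have a smooth positive density with light enough tails. There is then an explicit critical fraction of deleted cases, always less than one half. Below it the estimator is asymptotically normal, but its variance exceeds the reported one by a factor that diverges at the critical fraction. Under a nondegeneracy condition, in an interval just above that fraction the estimator stays away from zero, so deletion creates an effect out of pure noise. For a single covariate without intercept, and under a further monotonicity condition, we find the limit up to the point where it becomes infinite. With an intercept and one normal covariate the critical fraction is 2.3%, and deleting 1% of the cases gives the nominal 5% test of the slope a limiting size of 46%.

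*Some key words:* Bounded influence; Case deletion; Influential points; Logistic regression; Phase transition; Self-standardized sensitivity.

## 1. INTRODUCTION

There are two ways of enforcing a bound $b$ on the influence of individual cases. Stefanski, Carroll & Ruppert (1985), extending Krasker & Welsch (1982), shrink the contribution of each case until its self-standardized influence is at most $b$. Alternatively one can discard the worst case, refit, and continue until no offender is left. Stefanski et al. prefer the first method because no distribution theory is available for the second. In their food stamp example, dropping two of 150 cases moves the $p$-value for income from 0.22 to 0.006.

We ask whether the second method is safe in the most favourable situation: the model is correct, there are no outliers, and the response is a fair coin independent of the covariates. The rule favours neither response, so one expects a consistent estimator. This turns out to be true only up to a critical bound.

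The mechanism is feedback. A small accidental slope makes the cases that contradict it slightly more influential than those that support it. More of the former are deleted, and the slope grows. We identify the gain of this loop and show that it always reaches one before half the sample has gone.

The closest earlier work concerns the linear model. Ruppert & Carroll (1980) showed that trimming large residuals passes the error of the preliminary fit on to the refit. Johansen & Nielsen (2013, 2016) analysed iterated trimming and the forward search, and Jiao (2026) treats instrumental variables. In iterated trimming at $\pm c$ with normal errors the gain is $2c\phi(c)/\{2\Phi(c)-1\}$, which is below one for every $c$. The expansion in our Theorem 1 has the same structure, but we must also pass through and beyond gain one. Chen & Bien (2020) correct linear model inference by conditioning on the deleted set. Broderick, Giordano & Meager (2020) study deletions chosen in order to overturn a conclusion, whereas our rule has no target.

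For binary data the influence diagnostics are due to Pregibon (1981). Copas (1988) showed that discounting poorly fitted cases can inflate nonzero coefficients. We know of no earlier limit theory for sequential deletion in this model, nor of any account of a critical fraction.

Section 2 gives the results for general designs. Section 3 treats a single covariate and normal designs. The proofs are in the appendix.

## 2. THE GENERAL THEORY

### 2.1 The regression model

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, with

$$P(Y=1\mid X=x)=F(x^T\theta_0),\qquad F(t)=1/(1+e^{-t}).$$

Unless otherwise stated, $\theta_0=0$. Throughout, the $p$-vector $X$ is either $U$ or $(1,U^T)^T$. Here $U\in R^q$, $q\ge1$, has a positive, infinitely differentiable density $f$ satisfying

$$f(u)=O(\|u\|^{-q-5}). \tag{2.1}$$

Thus $E\|X\|^4<\infty$. By a linear change of coordinates we may, and do, assume that $E(XX^T)=I$. The information matrix at $\theta_0$ is then $I/4$.

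### 2.2 The deletion procedure

Let $\hat I$ be the information matrix per case at the maximum likelihood fit to the full sample. We use only that $\hat I=I/4+O_p(n^{-1/2})$. The self-standardized influence of case $i$ at $\theta$ is

$$\Gamma_i(\theta)=|Y_i-F(X_i^T\theta)|\,(X_i^T\hat I^{-1}X_i)^{1/2}. \tag{2.2}$$

Put $S_0=\{1,\dots,n\}$, and let $\hat\theta_k$ be the maximum likelihood estimator from the cases in $S_k$. Obtain $S_{k+1}$ by removing from $S_k$ the case with the largest $\Gamma_i(\hat\theta_k)$, ties being broken by case number. Residuals are updated at every step, $\hat I$ is not, and deleted cases never return. Write

$$\gamma_k=\max_{i\in S_k}\Gamma_i(\hat\theta_k),\qquad k(b)=\min\{k:\gamma_k\le b\}.$$

One may stop at $k(b)$, when the bound $b$ is first met, or after deleting a fraction $\alpha$ of the cases. In the theorems below, existence of the estimators with probability tending to one is part of the conclusion.

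### 2.3 The critical bound

Define

$$M(b)=E\{XX^T1(\|X\|\le b)\},\qquad H(b)=\tfrac14\{M(b)-bM'(b)\}, \tag{2.3}$$

for $b>b_0$, where $b_0$ is 1 with an intercept and 0 without. Both $M$ and $M'$ are positive definite. Let $g_1(b),\dots,g_p(b)$ be the eigenvalues of the *gain matrix* $G(b)=bM^{-1}(b)M'(b)$. They are positive, and they are all below one exactly when $H(b)$ is positive definite. Put

$$b_c=\sup\{b:\max_j g_j(b)\ge1\},\qquad \alpha_c=P(\|X\|>b_c). \tag{2.4}$$

Now $(M/b)'=-4H/b^2$ and $M(b)/b\to0$ as $b\downarrow b_0$, so $H$ cannot be positive definite for all $b$. By (2.1) it is positive definite for large $b$. Hence $b_0<b_c<\infty$, and $H(b_c)$ is singular and nonnegative definite.

Moreover $0<\alpha_c<\frac12$. Indeed, with $v=\operatorname{tr}M$ we have $v'(r)\le v(r)/r\le v(b_c)/b_c$ for $r\ge b_c$, so that

$$\alpha_c=\int_{b_c}^\infty r^{-2}v'(r)\,dr\le v(b_c)/b_c^2<1-\alpha_c .$$

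### 2.4 Limit theorems

THEOREM 1. *Let $b>b_c$ and $\alpha=P(\|X\|>b)$. For $k=k(b)$, and also for $k=\lfloor\alpha n\rfloor$, we have $k/n\to\alpha$ in probability and*

$$\hat\theta_k=H^{-1}(b)\,n^{-1}\sum_{i=1}^n(Y_i-\tfrac12)X_i1(\|X_i\|\le b)+o_p(n^{-1/2}).$$

*Thus $n^{1/2}\hat\theta_k$ is asymptotically normal with mean zero and covariance matrix $\frac14H^{-1}MH^{-1}$.*

An analyst who ignores the deletions reports the covariance matrix $4M^{-1}$ instead.

COROLLARY 1.1. *In the setting of Theorem 1, the Wald statistic for $\theta_0=0$ computed from the retained cases converges in distribution to $\sum_j\{1-g_j(b)\}^{-2}N_j^2$, where the $N_j$ are independent standard normal variables. The limiting size of the nominal test exceeds its level, and tends to one as $b\downarrow b_c$.*

For the next result we need the gain to cross one at a nonzero rate:

$$e^TM''(b_c)e<0\quad\text{for all } e\ne0 \text{ with } H(b_c)e=0. \tag{2.5}$$

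THEOREM 2. *Under* (2.5) *there are positive constants $c$, $C$ and $\eta$ such that, for each $\alpha\in(\alpha_c,\alpha_c+\eta)$,*

$$P\{c(\alpha-\alpha_c)\le\|\hat\theta_{\lfloor\alpha n\rfloor}\|\le C(\alpha-\alpha_c)\}\to1 .$$

*For each $b\in(b_c-\eta,b_c)$ the same holds for $\hat\theta_{k(b)}$, with $b_c-b$ in place of $\alpha-\alpha_c$.*

*Remarks* 1. In Theorem 2 the estimator is inconsistent, and the Wald statistic is of order $n$.

2. Let $\tilde\theta$ be the fit obtained by discarding the cases with $\|X_i\|>b$, without looking at the responses. Theorem 1 says that $\hat\theta_k=(I-G)^{-1}\tilde\theta+o_p(n^{-1/2})$. To first order, looking at the residuals only magnifies the estimate.

3. By contiguity, the expansion in Theorem 1 and the bounds in Theorem 2 remain valid when $\theta_0=hn^{-1/2}$. The limiting mean in Theorem 1 becomes $(I-G)^{-1}h$.

4. For $b<b_c$ the expansion in Theorem 1 still makes formal sense whenever $H(b)$ is nonsingular, and it describes an unstable equilibrium of size $n^{-1/2}$. The main difficulty in Theorem 2 is to show that the procedure does not follow this equilibrium.

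## 3. APPLICATION TO PARTICULAR DESIGNS

### 3.1 A single covariate

Let $p=1$ and $X=U$. The order of deletion then does not depend on $\hat I$, so it makes no difference whether the information is recomputed. Put $Z=(2Y-1)X$. For $\alpha_c<\alpha<\frac12(1+\alpha_c)$, define $a_\alpha\in(0,b_c)$ and $\theta_\alpha>0$ by

$$P(-a_\alpha\le Z\le b_c)=1-\alpha,\qquad E\{ZF(-\theta_\alpha Z)1(-a_\alpha\le Z\le b_c)\}=0. \tag{3.1}$$

THEOREM 3. *Let $p=1$. Suppose that* (2.5) *holds and that $M(b)/b$ is nondecreasing on $(0,b_c]$. For $\alpha_c<\alpha<\frac12(1+\alpha_c)$, the estimator $\hat\theta_{\lfloor\alpha n\rfloor}$ converges in distribution to $\pm\theta_\alpha$, each sign having probability $\frac12$. Moreover $\theta_\alpha\to\infty$ as $\alpha\uparrow\frac12(1+\alpha_c)$.*

Thus the procedure commits itself to a sign at $\alpha_c$. After that, in the limit, it removes only cases that contradict the chosen sign, and drives the sample towards complete separation.

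### 3.2 Example

Let $X=U$ be standard normal. Then $M'(b)=2b^2\phi(b)$ and $4H'(b)=2b^2(b^2-2)\phi(b)$. Since $H(0)=0$, the function $H$ has one positive zero, and the hypotheses of Theorem 3 hold. We find $b_c=2.14$ and $\alpha_c=0.033$. Deleting 10% of a sample of pure noise gives a limiting slope of about $\pm0.38$.

Now take an intercept and $q$ independent standard normal covariates. Let $F_\nu$ and $f_\nu$ denote the $\chi^2_\nu$ distribution and density functions, and put $x=b^2-1$. The matrix $M(b)$ is diagonal, with entry $F_q(x)$ for the intercept and $F_{q+2}(x)$ for each slope. Since $f_{q+2}/f_q$ is increasing, the slopes have the larger gain, namely

$$g=2(1+x)f_{q+2}(x)/F_{q+2}(x).$$

The function $F_{q+2}(x)-2(1+x)f_{q+2}(x)$ vanishes at zero, tends to one, and has derivative $f_{q+2}(x)(x-q-q/x)$. It therefore has exactly one positive zero, where its derivative is positive, so (2.5) holds. By Theorem 1, the usual 5% test of one slope has limiting size $2\Phi\{-1.96(1-g)\}$ when $\alpha<\alpha_c$.

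Table 1. *Critical values, and limiting size of the nominal 5% test of one slope, with an intercept and $q$ normal covariates.*

| $q$ | $b_c$ | $\alpha_c$ | size, $\alpha=0.001$ | size, $\alpha=0.01$ |
|---|---|---|---|---|
| 1 | 2.49 | 0.023 | 0.09 | 0.46 |
| 2 | 2.82 | 0.031 | 0.08 | 0.33 |
| 4 | 3.35 | 0.037 | 0.07 | 0.26 |
| 10 | 4.50 | 0.037 | 0.07 | 0.24 |

At $\theta=0$ the bound used by Stefanski et al. (1985) is $1.5p^{1/2}$. For $q=1$ and $q=2$ this equals 2.12 and 2.60, and both values are below $b_c$.

### 3.3 Conclusions

Deletion and downweighting are not interchangeable ways of bounding influence. The weights in the bounded leverage score of Stefanski et al. also depend on the fit, but they multiply a residual with conditional mean zero, so they produce no first order feedback; see Künsch, Stefanski & Carroll (1989). Under deletion the feedback is substantial even when only 1% of the cases are removed.

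We have not treated a fixed $\theta_0\ne0$, which includes an unbalanced intercept. For $p\ge2$ we have not treated recomputation of $\hat I$, or fractions far above $\alpha_c$.

## APPENDIX

*Proofs of Theorems 1, 2 and 3*

We show that the procedure descends a trimmed loss in which each deleted case pays a fixed charge. Such losses underlie the concentration steps of Rousseeuw & Van Driessen (2006). Our use of the descent is in the spirit of the energy inequalities for rate-independent systems (Mielke & Roubíček, 2015).

### A.1 Preliminaries

Put $Z_i=(2Y_i-1)X_i$. Its law $P$ is symmetric about zero, and $P_n$ is the empirical law. With $L(s)=-\log F(s)$, the estimator $\hat\theta_k$ minimizes $\sum_{i\in S_k}L(\theta^TZ_i)$. Let

$$A=(4\hat I)^{-1},\qquad d(z)=(z^TAz)^{1/2},\qquad \Gamma(z,\theta)=2F(-\theta^Tz)d(z),$$

so that $\Gamma_i(\theta)=\Gamma(Z_i,\theta)$. Write $\epsilon=n^{-1}\log n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

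All bounds below hold simultaneously on an event whose probability tends to one. On this event $\|A-I\|\le\epsilon^{1/2}$, so $\|z\|\le2d$ and $|\Gamma-d|\le\|\theta\|d^2$. Expectations under $P$ treat $A$ as a parameter.

The classes of functions that we use have finitely many parameters, including $A$, and are definable from arithmetic operations, inequalities and the exponential function. They are therefore VC-subgraph classes (Wilkie, 1996; Laskowski, 1992). Two facts follow. First, such a class with envelope $\|z\|$ is Donsker (van der Vaart & Wellner, 1996, Ch. 2). Second, for a uniformly bounded class,

$$|(P_n-P)h|\le C\{(\epsilon P|h|)^{1/2}+\epsilon\}\quad\text{for all } h. \tag{A.1}$$

This is the relative deviation inequality for sets (Boucheron, Bousquet & Lugosi, 2005, Theorem 5.1), integrated over the level sets of $h$.

Let $\rho_k=\min_{j\le k}\gamma_j$ and $\rho_{-1}=\infty$. Call $(k,r)$ *admissible* if $\rho_k\le r\le\rho_{k-1}$. The admissible pairs form a staircase, made of two kinds of move:

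- in a *deletion step*, $k$ increases by one at $r=\rho_k$;
- in a *descent*, $r$ falls from $\rho_{k-1}$ to $\rho_k<\rho_{k-1}$, and every retained case has $\Gamma_i(\hat\theta_k)\le r$.

At an admissible pair, each deleted case had influence at least $r$ when it was deleted. All retained cases had influence at most $r$ at some step $j\le k$. Hence, if $\|\hat\theta_j\|\le\delta$ for $j\le k$,

$$S_k\text{ and }\{i:d(Z_i)\le r\}\text{ differ only in cases with }|d-r|\le\delta d^2. \tag{A.2}$$

When $r=\rho_{k-1}$, the bound on $\hat\theta_j$ is needed only for $j<k$.

LEMMA 1. *For every sufficiently large constant $r_+$, we have $\|\hat\theta_k\|\le\epsilon^{1/2}$ for all $k\le k(r_+)$, and $d\le2r_+$ on $S_{k(r_+)}$.*

*Proof.* Put $\delta=\epsilon^{1/2}$. Since $E\|X\|^4<\infty$, we have $\delta\max_id(Z_i)\le\frac14$. We use induction on $k$, with $r=\rho_{k-1}>r_+$; for $k=0$ there are no exceptional cases in (A.2).

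The exceptional cases satisfy $4r/5\le d\le4r/3$ and $|d-r|\le2\delta r^2$. By (2.1), the density of $d$ is $O(r^{-6})$ on this range. Symmetry and the Donsker property give

$$\Big\|n^{-1}\sum_{i\in S_k}Z_i\Big\|\le O_p(n^{-1/2})+C\delta r_+^{-3},$$

where the first term does not depend on $k$.

For large $r_+$, the set $S_k$ contains all cases with $\|Z_i\|\le2$. The Hessian of $n^{-1}\sum_{S_k}L(\theta^TZ_i)$ is therefore at least $cI$ on the unit ball, with $c$ independent of $r_+$. Hence $\hat\theta_k$ exists and has norm at most $o(\delta)+C\delta r_+^{-3}\le\delta$. The last assertion follows from (A.2). //

Fix such an $r_+$, larger than $b_c+1$ and, for Theorem 1, larger than $b+1$. Put $R=2r_+$. From now on, sums and integrals defining $W$, $\Psi$, $D$, $T$ and $\mu$ are restricted to $d\le R$.

We work on an interval $J=[r_-,r_+]$, with $r_->b_0$, on which

$$H'(r)+C_1H(r)\ge cI \tag{A.3}$$

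for some $C_1>0$. Any $r_->b_c$ will do. Under (2.5), $H'(b_c)=-b_cM''(b_c)/4$ is positive definite on the null space of $H(b_c)$. By compactness, (A.3) then holds on $[b_c,r_+]$ for large $C_1$, and by continuity we may take $r_-<b_c$.

Define the charge $\lambda_r(z)=-\log\{1-r/(2d)\}$ if $2d>r$, and $\lambda_r(z)=\infty$ otherwise. Then $L(\theta^Tz)\le\lambda_r(z)$ if and only if $\Gamma(z,\theta)\le r$. Put

$$\begin{aligned}
W(\theta,r)&=P_n[\min\{L(\theta^Tz),\lambda_r\}-\min\{\log2,\lambda_r\}],\\
\Psi(\theta,r)&=P_n\{F(-\theta^Tz)\,z\,1(\Gamma\le r)\},\qquad \xi(r)=\Psi(0,r),\\
D(\theta,r)&=P_n[\{1(d>r)-1(\Gamma>r)\}/(2d-r)].
\end{aligned}$$

Almost everywhere, $\Psi=-\partial W/\partial\theta$ and $D=-\partial W/\partial r$.

LEMMA 2. *Let $\delta_0$ be small. For $r\in J$ and $\delta=\|\theta\|\le\delta_0$, put $\beta=\delta^2+(\delta\epsilon)^{1/2}+\epsilon$ and $Q(\theta)=\frac12\theta^TH(r)\theta-\xi(r)^T\theta$. Then $\|\xi(r)\|\le C\epsilon^{1/2}$ and*

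$$\|\Psi-\xi+H\theta\|\le C\beta,\qquad |W-Q|\le C\delta\beta\le C(\delta^3+\epsilon), \tag{A.4}$$

$$|D+\tfrac12\theta^TH'\theta|\le C\{\delta^3+(\delta\epsilon)^{1/2}+\epsilon\}. \tag{A.5}$$

*Proof.* The law $P$ has a smooth density on $R^p$, or on the two hyperplanes $z_1=\pm1$. There, $\{\Gamma\le r,\ d\le R\}$ is a smooth perturbation of the ellipsoid $\{d\le r\}$. The population versions of $\Psi$ and $W$ are therefore smooth in $(\theta,r,A)$, and both vanish at $\theta=0$.

To first order, $F(-\theta^Tz)=\frac12-\frac14\theta^Tz$, and the boundary is $d=r(1+\frac12\theta^Tz)$. At $A=I$ and $\theta=0$, the derivative of the population version of $\Psi$ is thus $-\frac14M+\frac14rM'=-H$. Moving $A$ changes this derivative, and its derivative in $r$, by $O(\epsilon^{1/2})$. Taylor's theorem gives the population forms of (A.4) and (A.5).

The integrands of $\Psi-\xi$ and $D$ are bounded and have $P|h|\le C\delta$. So (A.1) gives the bounds for $\Psi$ and $D$, and also the bound for $\xi$. Integrating $\Psi$ along the segment from 0 to $\theta$ gives the bound for $W$. //

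### A.2 The descent inequality

Follow the staircase from $(k(r_+),r_+)$ until $r=r_-$, or until the next estimate would have norm greater than $\delta_0$. We call this the *path*. At a point $(k,r)$ of the path write $\theta=\hat\theta_k$, $\delta=\|\theta\|$ and $\delta^*=\max_{j\le k}\|\hat\theta_j\|$. Define

$$T=n^{-1}\Big[\sum_{i\in S_k}L(\theta^TZ_i)+\sum_{i\notin S_k}\lambda_r(Z_i)-\sum_i\min\{\log2,\lambda_r(Z_i)\}\Big],$$

$$\mu=n^{-1}\#\{i\notin S_k:\Gamma_i(\theta)\le r\}.$$

Deleted cases have $2d>r$, so $T$ is finite, and clearly $T\ge W(\theta,r)$. The quantity $\mu$ counts the deleted cases that the current fit would have kept.

LEMMA 3. *If $\delta_0$ is small enough, the following hold on the path.*

(i) *A deletion step changes $\theta$ by at most $C/n$ and does not increase $T$.*

(ii) *$|k/n-P(\|X\|>r)|\le C(\delta^*+\epsilon^{1/2})$ and $T\le C\epsilon^{2/3}$.*

(iii) *During descents,*

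$$\|\Psi\|\le C\mu,\qquad T\le W+C\delta^*\mu, \tag{A.6}$$

$$-\partial T/\partial r\le D-c\mu\le C\epsilon^{2/3}-c(\delta^2+\mu). \tag{A.7}$$

*Proof.* By (A.2), all cases with $d\le r_--\delta_0r_+^2$ are retained. So the normalized loss has Hessian at least $cI$ for $\|\theta\|\le2\delta_0$, while one deletion changes its gradient by at most $C/n$. The deleted case has $\Gamma=\gamma_k\ge r$, so its loss $L$ is replaced by a charge $\lambda_r\le L$. Refitting lowers $T$ further. This proves (i). The first part of (ii) follows from (A.1) and (A.2).

In a descent the scores of the retained cases sum to zero. Thus $\Psi$ is a sum over the cases counted by $\mu$, and so is $T-W$, with terms $\lambda_r-L(\theta^TZ_i)$. If such a case was deleted at step $j$, then $\lambda_r\le L(\hat\theta_j^TZ_i)$. Since $L$ is Lipschitz, (A.6) follows. Also

$$-\partial T/\partial r=n^{-1}\sum_i\frac{1\{d(Z_i)>r\}-1(i\notin S_k)}{2d(Z_i)-r}\le D-\frac{\mu}{2R}.$$

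For any $a>0$ we have $(\delta\epsilon)^{1/2}\le a\delta^2+C_a\epsilon^{2/3}$. Combining this with (A.3), (A.4) and (A.5), and taking $\delta_0$ small, we get

$$D\le C_1W-c\delta^2+C\epsilon^{2/3}\le C_1T-c\delta^2+C\epsilon^{2/3}.$$

At the start of the path $\delta^*\le\epsilon^{1/2}$, and $\mu\le C\epsilon^{1/2}$ because the cases counted have $|d-r|\le C\delta^*$. The argument for (A.6) applies there and gives $T\le C\epsilon$. Gronwall's inequality now gives $T\le C\epsilon^{2/3}$ throughout, and (A.7) follows. //

Where $H(r)$ is nonsingular, let $m(r)=-\frac12\xi^TH^{-1}\xi$. This is the minimum of $Q$ when $H$ is positive definite.

LEMMA 4. *Let $w=1$ or $w=n^{-1/5}$, and suppose that $H\ge cwI$ on $[r_1,r_+]\subset J$. Put $\bar\delta=K\epsilon^{1/3}w^{-1/2}$ for a large constant $K$, and $\zeta=n^{-1/40}$. Then the path reaches $r_1$, and $\delta^*\le\bar\delta$ while $r\ge r_1$. If $r_2=r_1+\bar\delta\log^2n\le r_+$, then at every point of the path with $r=r_1$,*

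$$T\le\sup_{r_1\le r\le r_2}m(r)+\zeta^{1/2}\epsilon/w. \tag{A.8}$$

*Proof.* Note that $\bar\delta/w\le Kn^{-1/30}(\log n)^{1/3}$ and $\epsilon^{1/2}=o(w\bar\delta)$. For $\bar\delta\le\delta\le2\bar\delta$, (A.4) therefore gives $W\ge cw\delta^2\ge cK^2\epsilon^{2/3}$. For large $K$ this contradicts $W\le T\le C\epsilon^{2/3}$. The steps of $\theta$ are $O(1/n)$, so $\delta$ cannot pass $\bar\delta$.

Put $y=Q(\theta)-m(r)\ge0$. Then

$$|m|\le C\epsilon/w,\qquad w\delta^2\le C(y+\epsilon/w),\qquad \|\xi-H\theta\|^2\ge cwy.$$

We also have $\delta^3\le(\bar\delta/w)w\delta^2$ and $\delta(\delta\epsilon)^{1/2}\le\bar\delta^{1/2}(w\delta^2+\epsilon/w)$. These bounds, and the corresponding ones for $\delta^4/w$ and $\delta\epsilon/w$, give

$$\delta\beta+\beta^2/w=o(\zeta)(y+\epsilon/w). \tag{A.9}$$

Let $x$ be $T$ minus the supremum in (A.8), and put $\nu=\zeta^{1/2}\epsilon/w$. Consider a point of a descent with $r_1\le r\le r_2$ and $x\ge\nu$.

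By (A.4), (A.6) and (A.9),

$$y\le C\mu^2/w+C\zeta\epsilon/w,\qquad x\le2y+\zeta\epsilon/w+C\bar\delta\mu .$$

Hence $x\le C(\mu^2/w+\bar\delta\mu)$. Since also $x\le C\epsilon^{2/3}\le Cw\bar\delta^2$, we obtain $\mu\ge cx/\bar\delta$.

On the other hand, $W\le T$ gives $y\le C(x+\epsilon/w)$, so $w\delta^2\le Cx\zeta^{-1/2}$. With (A.5) and $x\ge\nu$, this yields

$$D\bar\delta/x\le C\beta\bar\delta/x\le C\zeta^{-1/2}(\bar\delta/w+\epsilon^{1/12}+w\bar\delta)\to0 .$$

By (A.7), $-\partial x/\partial r\le-cx/\bar\delta$ whenever $x\ge\nu$. Deletion steps do not increase $x$, and $x\le1$ at $r_2$. So $x$ falls to $\nu$ before $r$ reaches $r_1$, and cannot afterwards exceed $\nu$. //

### A.3 The theorems

*Proof of Theorem 1 and Corollary 1.1.* Take $b_c<r_-<b$ and $w=1$. By Lemma 4 the path reaches $r_-$, with $\delta^*\to0$. The pair $(k(b),b)$ lies on it. By Lemma 3(ii), so does a pair $(\lfloor\alpha n\rfloor,r)$ with $r\to b$, and $k(b)/n\to\alpha$.

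By the Donsker property and symmetry, uniformly for $r$ in any shrinking neighbourhood of $b$,

$$\xi(r)=n^{-1}\sum_i(Y_i-\tfrac12)X_i1(\|X_i\|\le b)+o_p(n^{-1/2}). \tag{A.10}$$

Thus (A.8) gives $W\le T\le m(r)+o_p(1/n)$ at either pair. By (A.4) and (A.9), $y=o_p(1/n)$. That is, $\hat\theta_k=H^{-1}(r)\xi(r)+o_p(n^{-1/2})$, which proves the theorem.

By (A.2), $n^{-1}$ times the information in the retained cases converges to $M(b)/4$. The corollary follows on diagonalizing $bM^{-1/2}M'M^{-1/2}$. //

*Proof of Theorem 2.* Take $r_-<b_c$ and $w=n^{-1/5}$, and write $t=b_c-r$ and $t_+=\max(t,0)$. By (A.3), $e^{C_1r}H(r)$ has derivative at least $cI$, so $H(r)\ge c(r-b_c)I$ for $r\ge b_c$. Lemma 4 therefore applies with $r_1=b_c+w$, and $\bar\delta\log^2n=o(w)$. When the path reaches $r_1$, we have $\theta\to0$ and $k/n\to\alpha_c$. By (A.2), all cases with $d>b_c+2w$ have by then been deleted.

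*Step 1: an upper bound.* We show that $\delta\le C(t_++w)$ on the rest of the path.

Since $M'\ge cI$ on $J$ and $P$ is symmetric, there is $a_1>0$ with the following property. For every unit vector $e$ and all small $h>0$, the set

$$\{b_c+h<d\le b_c+2h,\ e^Tz\ge a_1\}$$

has probability at least $ch$.

Fix $a\le a_1r_-/18$ and suppose that $a\delta>\max(t,2w)$. Take $e=\theta/\delta$ and $h=a\delta$. By (A.1) the set contains at least $cn\delta$ cases, all of them deleted. The charge is convex in $d$, so for these cases

$$\lambda_r\ge\log2-(d-r)/r\ge\log2-3a\delta/r_-,\qquad L(\theta^Tz)\le\log2-a_1\delta/3 .$$

Hence $T-W\ge c\delta^2$.

Since $H(r)\ge-Ct_+I$, (A.4) gives $W\ge-C(\delta^3+\epsilon^{1/2}\delta+\epsilon)$. If $\delta_0$ was chosen small enough, then $T\ge c\delta^2\ge cw^2$, contrary to Lemma 3(ii). This proves the bound. In particular, the path continues down to $b_c-\eta_1$ for some fixed $\eta_1>0$.

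*Step 2: the loss is negative after the critical point.* Let $e$ be a unit null vector of $H(b_c)$. For $r_1\le r\le r_2$, the Cauchy–Schwarz inequality gives

$$m(r)\le-\frac{(e^T\xi)^2}{2e^THe}\le-c(e^T\xi)^2/w .$$

By (A.10) with $b=b_c$, the variable $n^{1/2}e^T\xi(r)$ has a nondegenerate normal limit, uniformly on this interval. Put $\kappa_0=n^{-4/5}/\log n$. Then (A.8) gives $T\le-2\kappa_0$ at $r_1$, with probability tending to one.

By (A.7), $T$ rises by at most $Cw\epsilon^{2/3}=o(\kappa_0)$ while $r$ falls to $b_c-w$. So $T\le-\kappa_0$ there.

*Step 3: growth.* By (2.5) and first order perturbation of eigenvalues, we may reduce $\eta_1$ so that, for $0<t\le\eta_1$, every eigenvalue of $H(r)$ is either at most $-ct$ or at least $c$. In particular $m(r)\ge-C\epsilon$.

Consider a point of a descent with $t\ge w$ and $\kappa=-T\ge\kappa_0$. We claim that

$$\delta^2+\mu\ge c\min\{(t\kappa)^{1/2},\kappa^{2/3}\}. \tag{A.11}$$

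By (A.4), $Q(\theta)\le-\kappa+C(\delta^3+\epsilon)$. If $C\delta^3\ge\kappa/4$, the claim holds. Otherwise $Q(\theta)\le-\kappa/2$, because $\epsilon=o(\kappa_0)$. With $u=\xi-H\theta$,

$$Q(\theta)=m(r)+\tfrac12u^TH^{-1}u\ge-C\epsilon-C\|u\|^2/t ,$$

so $\|u\|\ge c(t\kappa)^{1/2}$. But (A.4) and (A.6) give $\|u\|\le C(\mu+\delta^2+\epsilon^{2/3})$. Since $\epsilon^{2/3}$ is negligible compared with $(w\kappa_0)^{1/2}$, (A.11) follows.

The term $\epsilon^{2/3}$ is also negligible compared with $\kappa_0^{2/3}$. So (A.7) and (A.11) give

$$d\kappa/dt\ge c\min\{(t\kappa)^{1/2},\kappa^{2/3}\}.$$

Deletion steps do not decrease $\kappa$. Thus $\kappa$ stays at least $\kappa_0$, and comparison with a small multiple of $(t-w)^3$ gives $\kappa\ge c(t-w)^3$. Since

$$\kappa\le-W\le C(\epsilon^{1/2}\delta+t\delta^2+\delta^3+\epsilon),$$

we conclude that $\delta\ge ct-o(1)$, uniformly for $0\le t\le\eta_1$. With Step 1, this proves the assertion about $k(b)$.

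*Step 4: the deleted fraction.* Lemma 3(ii) and Step 1 give $k/n-\alpha_c\le Ct_++o(1)$. Lemma 3(i) gives $\delta\le C(k/n-\alpha_c)+o(1)$, so by Step 3, $k/n-\alpha_c\ge ct-o(1)$. For $\alpha-\alpha_c$ small and positive, the path therefore passes through $k=\lfloor\alpha n\rfloor$. There $t$, and hence $\delta$, lies between constant multiples of $\alpha-\alpha_c$. //

*Proof of Theorem 3.* For $0<a<v\le b_c$, let $\theta=\theta(a,v)$ solve $E\{ZF(-\theta Z)1(-a\le Z\le v)\}=0$. By symmetry, $\theta>0$ and

$$\int_a^v z^{-1}F(-\theta z)\,dM(z)=\int_0^a z^{-1}\{2F(\theta z)-1\}\,dM(z)\le\tfrac12\theta M(a). \tag{A.12}$$

We first show that the left endpoint is strictly the most influential point:

$$\max_{0\le z\le v}zF(-\theta z)<aF(\theta a). \tag{A.13}$$

Suppose instead that $z_0F(-\theta z_0)\ge aF(\theta a)$ for some $z_0\in[0,v]$. Then $z_0>a$ and

$$\log(z_0/a)\ge\theta a+\int_{\theta a}^{\theta z_0}F(s)\,ds\ge\theta a+\tfrac12\theta(z_0-a).$$

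By hypothesis $M(z)-M(a)\ge(z-a)M(a)/a$ on $[a,v]$. The function $z^{-1}F(-\theta z)$ is positive and decreasing, and $F(-s)>\frac12-\frac14s$ for $s>0$. Integration by parts shows that the left side of (A.12) is at least

$$\frac{M(a)}a\int_a^{z_0}\frac{F(-\theta z)}z\,dz>\frac{M(a)}a\Big\{\tfrac12\log(z_0/a)-\tfrac14\theta(z_0-a)\Big\}\ge\tfrac12\theta M(a).$$

This contradicts (A.12), and proves (A.13).

Fix a small $h>0$ and consider step $\lfloor(\alpha_c+h)n\rfloor$. Up to this step $|\hat\theta_kZ_i|\le1$ for all retained cases, so influence increases with $|Z_i|$ on each half-line. The retained cases are therefore those in an interval $[-a,v]$. By (A.2) and the proof of Theorem 2, both $a$ and $v$ lie between $b_c-Ch$ and $b_c+o(1)$. Since $|\hat\theta_k|\ge ch$, the uniform law of large numbers shows that $|v-a|$ is bounded away from zero. Reflecting if necessary, take $v>a$.

On compact subsets of $\{0<a<v\le b_c\}$, and on small neighbourhoods of them, (A.13) holds with a uniform margin. The sample fit on $[-a,v]$ converges uniformly to $\theta(a,v)$ there. Hence each subsequent deletion removes the leftmost case, for as long as $a$ exceeds any fixed positive number.

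At step $\lfloor\alpha n\rfloor$ we therefore have $v=b_c+O(h)$ and $a=a_\alpha+O(h)$, with probability tending to one. Letting $h\downarrow0$ gives $|\hat\theta_{\lfloor\alpha n\rfloor}|\to\theta_\alpha$ in probability. The two signs are equally likely by the symmetry $Z\to-Z$. Finally, $a_\alpha\to0$ as $\alpha\uparrow\frac12(1+\alpha_c)$, and (A.12) then forces $\theta_\alpha\to\infty$. //
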